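\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem*{define}{Definition}
\newtheorem{propos}{Proposition}
\newtheorem{assume}{Assumption}
\newtheorem{result}{Result}
\newtheorem{lemm}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sh}{\overline{s}}
\newcommand{\sd}{\underline{s}}
\newcommand{\eb}{\overline{\epsilon}}

\begin{document}

\title{Multiple Encounters and the Limits of Status Preferences in Anti-Coordination Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{staab} shows that individuals facing an anti-coordination task can evolve to gamble over consumption, assign roles by rank, and never miscoordinate. This paper shows that a second encounter can overturn this. Suppose each individual plays $K\ge2$ stage games, all fair lotteries are available, and fitness is additively separable and strictly concave in consumption and the average stage payoff. Consider a type that follows a fixed rule in the stage game and maximises the expectation of any utility function of own consumption and the consumption distribution. If this type is neutrally stable, its lottery has at most two outcomes and more than a quarter of all encounters fail. The constant $1/4$ is best possible for every $K\ge2$. Fixed-rule types that also value the roles they obtain still miscoordinate with positive probability. They can, however, approach efficiency if $K=\infty$ or if fitness is exponential in the average stage payoff.
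\end{abstract}

\section{Introduction}

Visible differences between individuals often decide who leads and who gives way, even when they have no bearing on the task at hand \citep{msp}. \citet{staab} builds on this to explain why people care about relative consumption. Identical individuals accept fair gambles before playing an anti-coordination game, and the richer of two players then takes the leading role. A type with rank-dependent utility, as in \citet{robson92} and \citet{rayrobson}, is found to be neutrally stable. Its lottery is continuous, so ties have probability $0$ and coordination is perfect.

Fitness in that model is evaluated after one encounter, which stands in for the average outcome of many.\footnote{The first version of the paper (arXiv:2011.02740v1) works with the average directly and concentrates on the rule that the richer player leads. Statement numbers below refer to the revised manuscript.} But consumption rank stays with an individual from one encounter to the next. Those at the top lead every time and those at the bottom never do. With diminishing returns to the proceeds, one more turn as leader is worth most to those who are denied it. This paper asks how much of the result remains once this is taken into account. We let each individual play $K$ stage games and leave the rest of the environment unchanged. For the main results, fitness is additively separable, as in Staab's illustrations.

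We consider types that, like Staab's, follow a fixed rule in the stage game and have expected utility preferences over lotteries. The rule is arbitrary. It may be hierarchical, cyclic or random. A type is \emph{positional} if its utility depends only on own consumption and the distribution of consumption, which covers every form of rank-dependent utility. The main result is a lower bound (Proposition \ref{p:bound}). For every $K\ge2$, a stable positional type divides society into at most two consumption classes, and more than a quarter of all encounters end in miscoordination. For $K=1$, in contrast, a stable positional type achieves a rate of $0$. When $K=\infty$, or when fitness is exponential in the social good, we find the lowest stable rate exactly and construct a type that attains it (Proposition \ref{p:two}). This shows that $1/4$ cannot be replaced by a larger constant.

Two kinds of mutants drive the bound. The first occupies a small set of consumption levels and reverses roles inside this set in favour of those who rarely lead. This destabilises continuous lotteries. The second is over-represented in one consumption class and is slightly more accommodating in ties, which disproportionately benefits its own kind. This destabilises mass points. Only lotteries with one or two outcomes escape both, because fairness then fixes the probabilities and no mutant can be over-represented within the support.

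The first argument also applies to types who care about the roles they actually obtain, such as those who gamble to maximise true fitness. If such a type is stable and distinct consumption levels coordinate, then its lottery has no continuous part at all (Proposition \ref{p:discrete}). Some miscoordination is therefore unavoidable. In the two cases mentioned above, it can be made arbitrarily small (Proposition \ref{p:many}). The constant loss is thus specific to preferences over position.

The first mutant uses a `secret handshake' in the sense of \citet{robson90}, and the calculation for the second is a form of the rule of \citet{hamilton}. Both rely on Staab's observation that residents adjust their lottery so as to absorb a small group of mutants. \citet{grafen} argues that conventions which create permanent losers fail because the losers do better by fighting. Here, fighting a leader is strictly worse than following, and the convention fails because mutants adopt another one among themselves. \citet{bhaskar} shows that egalitarian conventions speed up coordination when the same two players interact repeatedly, whereas our players never meet twice. The cyclic rule behind Proposition \ref{p:many} is the egalitarian structure that \citet{hk} study with finitely many costless labels.

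Section \ref{s:model} sets out the model. Section \ref{s:results} treats the stage game, the choice of lotteries, and status preferences in turn. Section \ref{s:discuss} discusses the scope of the results. Proofs are in Appendix \ref{a:proofs}. Appendix \ref{a:add} covers $K=1$ and extends the lower bound to a class of non-separable fitness functions.

\section{The Model}\label{s:model}

There is a unit mass of individuals, each endowed with $c_0>0$ units of a consumption good. Fitness $f(c,s)$ depends on consumption $c>0$ and a social good $s\ge0$.

\begin{assume}\label{as:f}
$f$ is twice continuously differentiable, and strictly increasing and strictly concave in each argument. For every $s$, we have $f\to-\infty$ and $f_c\to\infty$ as $c\to0$, and $f_c\to0$ as $c\to\infty$.
\end{assume}

\begin{assume}\label{as:sep}
$f(c,s)=u(c)+w(s)$.
\end{assume}

Both assumptions are maintained unless stated otherwise. Lemmas \ref{l:linear}--\ref{l:ties} do not use Assumption \ref{as:sep}. We identify a lottery with the distribution of final consumption, and all lotteries are available.

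\begin{define}[Lottery]
A lottery is a Borel probability measure with compact support in $(0,\infty)$ and mean $c_0$. It is continuous if it has no atoms, and discrete if all its mass is on atoms.
\end{define}

\noindent\textbf{Timing.} Each individual chooses a lottery, and outcomes are drawn independently. She then meets $K\in\{1,2,\dots,\infty\}$ opponents, drawn independently from the population. Her social good is the average of her $K$ stage payoffs, or the expected stage payoff if $K=\infty$. The model of \citet{staab} is the case $K=1$.

\medskip
\noindent\textbf{Stage game.} The actions are $h$ and $d$. A player who chooses $h$ against $d$ \emph{leads} and receives $\sh$. Her opponent \emph{follows} and receives $\sd$, where $\sh>\sd>0$. Players who choose the same action \emph{miscoordinate} and receive $0$.

Let $\Phi(c,r,z)$ be the expected fitness of an individual with consumption $c$ who, independently in each encounter, leads with probability $r$ and follows with probability $z$. For $K=\infty$, this is $f(c,r\sh+z\sd)$. For finite $K$, it is a polynomial in $(r,z)$ with
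\[
\Phi_r=K\,\E\bigl[f\bigl(c,(\sh+\Sigma)/K\bigr)-f(c,\Sigma/K)\bigr],
\]
where $\Sigma$ is the sum of $K-1$ stage payoffs. The same formula with $\sd$ gives $\Phi_z$. In all cases, the derivatives are continuous and
\begin{equation}\label{e:AB}
\Phi_r>\Phi_z>0 .
\end{equation}
An individual who never miscoordinates has fitness $\Psi(c,r):=\Phi(c,r,1-r)$. This is affine in $r$ if $K=1$, and \emph{strictly concave} in $r$ if $K\ge2$. The latter is immediate for $K=\infty$. For finite $K$, it holds because $\Psi_{rr}$ is $K(K-1)$ times an average of second differences of $f(c,\cdot)$. Under Assumption \ref{as:sep}, we write $\Psi(c,r)=u(c)+P(r)$.

For the constructions we use the \emph{index case}, in which
\[
\Phi(c,r,z)=u(c)+\omega(ar+bz)
\]
with $a>b>0$ and $\omega$ concave and continuously differentiable with $\omega'>0$ on $[0,a]$. It includes the following:
\begin{itemize}
\item $K=\infty$ and any $w$, with $a=\sh$, $b=\sd$ and $\omega=w$;
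\item any finite $K$ and $w(s)=-e^{-\gamma s}$, $\gamma>0$, with $a=1-e^{-\gamma\sh/K}$, $b=1-e^{-\gamma\sd/K}$ and $\omega(I)=-(1-I)^K$.
\end{itemize}

\noindent\textbf{Meta game.} Players observe each other's consumption, which we also call a message. A strategy consists of a lottery and a \emph{rule} $\phi$. This is a Borel function giving the probability $\phi(y|x)$ of playing $h$ with message $x$ against message $y$. Randomisation is independent across encounters. We say that $x$ \emph{leads} $y$ if $\phi(y|x)=1$ and $\phi(x|y)=0$. A pair of messages is \emph{coordinated} if one leads the other.

\medskip
\noindent\textbf{Types.} Types are unobservable. The residents belong to the following class.

\begin{define}[Rule types and positional types]
A \textbf{rule type} $\tau=(\phi,v)$ always plays the rule $\phi$, and chooses a lottery $L$ to maximise
\[
\int v\bigl(m,G,r(m),z(m)\bigr)\,dL(m).
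\]
Here $G$ is the aggregate distribution of consumption, and $r(m)$ and $z(m)$ are the probabilities of leading and following when playing $\phi$ with message $m$ against the current population. For each $G$, the function $v$ is Borel, bounded on compact sets, and weakly increasing in $r$ and $z$. The type is \textbf{positional} if $v$ depends only on $(m,G)$.
\end{define}

The type in Proposition 2 of \citet{staab} is positional. Its counterpart for general $K$ is the \emph{rank type}: the richer player leads, ties are played in any fixed way, and $v=\Psi(m,r_G(m))$, where $r_G(m)=G((0,m))+\frac12G(\{m\})$. A type with $v=\Phi(m,r,z)$ gambles to maximise true fitness. It is a rule type but is not positional.

\medskip
\noindent\textbf{Equilibrium \& evolutionary stability.} Suppose a share $\epsilon$ of mutants uses a strategy $(H,\phi')$. A lottery $L$ is an \emph{equilibrium response} if it is optimal for a resident when all residents choose it, so that $G=(1-\epsilon)L+\epsilon H$. For $\epsilon=0$, we call it an \emph{equilibrium lottery}. Let $V_\tau$ and $V_{\tau'}$ be the expected fitness of residents and mutants.

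Following \citet{alger}, Staab requires that against each mutant type, $V_\tau\ge V_{\tau'}$ in all Nash equilibria once $\epsilon$ is small. Mutants may have any utility function. This includes a constant one, for which every strategy is optimal. The requirement therefore takes the following form.

\begin{define}[Neutral stability]
A rule type is \textbf{(neutrally) stable} if there is an $\eb>0$ such that $V_\tau\ge V_{\tau'}$ for all $\epsilon\in(0,\eb)$, all mutant strategies, and all equilibrium responses.
\end{define}

\section{Results}\label{s:results}

Fix a rule type and one of its equilibrium lotteries $G$. From now on, $r(m)$ and $z(m)$ refer to this pure population. Let $F(m)$, $A(m)$ and $B(m)$ be the values of $\Phi$, $\Phi_r$ and $\Phi_z$ at $(m,r(m),z(m))$. Then $D:=A-B$ is the marginal value of leading instead of following. The \emph{miscoordination rate} is
\[
\mu:=1-\int\bigl(r(m)+z(m)\bigr)\,dG(m).
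\]
Two players with the same message use the same mixed action, so they miscoordinate with probability at least $1/2$. Hence $\mu=0$ if and only if $G$ is continuous and almost all pairs are coordinated.

\subsection{Stability \& the stage game}

We start with a linearity property familiar from \citet{robson92} and \citet{staab}. It means that a mutant loses nothing by concentrating on a small part of the distribution.

\begin{lemm}\label{l:linear}
If a rule type is stable, there is an affine function $\ell$ with $F=\ell$, $G$-almost everywhere.
\end{lemm}

If mutants take over a small set of messages completely, they can recognise each other and rearrange roles at no cost. Stability requires that no such rearrangement pays. Let $R$ be a Borel set of pairs $(x,y)$ in which $x$ leads $y$. Reversing the roles in these pairs changes the probability that $x$ leads by
\[
e_R(x):=G\{y:(y,x)\in R\}-G\{y:(x,y)\in R\}.
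\]
Let $\nu$ be the restriction of $G$ to the messages that are not atoms.

\begin{lemm}\label{l:swap}
Suppose a rule type is stable and $G$ is not a point mass.
\begin{itemize}
\item[(i)] There is a $\delta>0$ such that, for every such $R$ contained in $N\times N$ with $G(N)<\delta$,
\begin{equation}\label{e:swap}
\int\Bigl[\Phi\bigl(x,\,r(x)+e_R(x),\,z(x)-e_R(x)\bigr)-F(x)\Bigr]\,dG(x)\le0 .
\end{equation}
\item[(ii)] For $\nu\otimes\nu$-almost all $(x,y)$, if $x$ leads $y$ then $D(x)\ge D(y)$.
\end{itemize}
\end{lemm}

With $K=1$ and separable fitness, $D$ is constant and Lemma \ref{l:swap} imposes no restriction. With $K\ge2$ and no miscoordination, $D=P'(r)$ is decreasing in $r$. Each encounter must then be led by the player who leads less often overall.

Positional types face a further constraint, because their lottery does not react to how others play.

\begin{lemm}\label{l:ties}
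Suppose a positional type is stable.
\begin{itemize}
\item[(i)] At every atom $m$ of $G$, we have $\phi(m|m)=A(m)/(A(m)+B(m))>1/2$.
\item[(ii)] If the support of $G$ has at least three points, then $\mu=0$.
\end{itemize}
\end{lemm}

A player who randomises is indifferent at the margin, while her opponent would like her to play $d$ more often. She can thus confer a benefit at no first-order cost. With three or more outcomes, a fair lottery can be tilted so that this benefit goes disproportionately to other mutants.

\subsection{Stability \& the meta game}

\begin{propos}\label{p:discrete}
Let $K\ge2$, and let $G$ be an equilibrium lottery of a stable rule type. If almost all pairs of distinct messages are coordinated, then $G$ is discrete. In particular, $\mu>0$ at every equilibrium lottery of every stable rule type.
\end{propos}

If $G$ has no atoms, the reason is simple. The player who leads less often overall can lead in each encounter only if everybody leads equally often. But then fitness is strictly concave in consumption, which contradicts Lemma \ref{l:linear}. Excluding a continuous \emph{part} takes more work, since infinitely many atoms could supply the variation in roles that makes gambling worthwhile. The proof shows that almost every other message would then belong to a cycle of roles that mutants can profitably reverse.

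\medskip
\noindent\textbf{Sufficient conditions for stability}\\
Consider the index case, and let
\[
p^*:=\frac{a}{a+b},\qquad I_0:=\frac{ab}{a+b}.
\]
Against an opponent who plays $h$ with probability $p^*$, every action yields the index $ar+bz=I_0$. Take a finite set $M\subset(0,\infty)$ with $\min M<c_0<\max M$, and assign a leader to each pair of distinct points of $M$. The corresponding \emph{menu type} respects these assignments and plays $p^*$ in all other encounters. It maximises true fitness among the lotteries supported on $M$. Appendix \ref{a:proofs} verifies that this is a rule type, and that it has an equilibrium response to every mutant strategy.

\begin{lemm}\label{l:menu}
In the index case, a menu type is stable if, for each of its equilibrium lotteries,
\begin{itemize}
\item[(i)] every point of $M$ has positive probability, and
\item[(ii)] the line $\ell$ through the points $(m,F(m))$, $m\in M$, has positive slope and satisfies $\ell(m)>u(m)+\omega(I_0)$ for all $m>0$.
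\end{itemize}
\end{lemm}

By (i), rare mutants cannot take over any class. By (ii), the messages they could have to themselves are too costly. A menu of many nearby consumption levels with cyclic roles shows that Proposition \ref{p:discrete} cannot be strengthened to a uniform bound on $\mu$.

\begin{propos}\label{p:many}
In the index case, no population has mean fitness above $u(c_0)+\omega(\frac{a+b}{2})$. For every $\eta>0$, there is a stable menu type all of whose equilibrium lotteries have $\mu<\eta$ and mean fitness within $\eta$ of this bound.
\end{propos}

\subsection{Status preferences}

For positional types, no such approximation is possible. Lemma \ref{l:ties} requires perfect coordination as soon as there are three outcomes, and Proposition \ref{p:discrete} rules out perfect coordination.

\begin{propos}\label{p:bound}
Let $K\ge2$. Every equilibrium lottery of a stable positional type has at most two outcomes, and its miscoordination rate satisfies $\mu>1/4$. In the index case,
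\[
\mu\ \ge\ \mu^*:=\frac{a^2+b^2}{2(a+b)^2}.
\]
\end{propos}

This applies to every rule, so it covers the anti-hierarchical and egalitarian norms discussed by \citet{staab} as well as the hierarchical one. The rank type has a continuous equilibrium lottery for every $K$, and it is stable if and only if $K=1$ (Result \ref{r:rank}). The bound is attained by a society of rich and poor.

\begin{propos}\label{p:two}
In the index case, there is a $t\in(0,c_0)$ and a stable positional type that chooses $c_0-t$ and $c_0+t$ with equal probability, with the richer class leading the poorer. Its miscoordination rate is $\mu^*$.
\end{propos}

The index case contains examples for every $K$, and in them $\mu^*\to1/4$ as $\sh\downarrow\sd$. The constant in Proposition \ref{p:bound} is therefore optimal for each $K\ge2$. For $K=\infty$, $\sd=1$ and $\sh=5$, the lowest rate that a stable positional type can achieve is $13/36$, whatever $u$ and $w$ are.

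\section{Discussion}\label{s:discuss}

\noindent\textbf{Neutral stability \& the class of types.} Some restriction on types is needed for a result of this kind. A type that maximises true fitness in both stages best-responds in every equilibrium, so no mutant can outperform it, whatever the game \citep[cf.][]{ok}. Its stability says nothing about whether a particular convention persists. The content of Staab's result is that a \emph{given} convention, supported by a concern for position, is stable. Our bounds address that claim. They also use the requirement that residents do well in all equilibria, since the invading strategy may depend on $\epsilon$. We make no claim for the weaker notion that fixes the mutant's strategy before letting $\epsilon\to0$. For finite $K\ge2$ outside the index case, the lower bounds hold, but we leave open whether a stable positional type with an equilibrium lottery exists.

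\medskip
\noindent\textbf{Labels \& classes.} Fine labels prevent ties, but they also let small groups recognise each other. With one encounter and separable fitness, such a group has nothing to gain. With two, it can share the leading role more evenly. Stability then calls for classes that a rare mutant cannot fill. In our examples, these are protected by unaccommodating play towards anyone whose consumption fits no class.

\medskip
\noindent\textbf{Complementarity.} If consumption raises the marginal value of the social good, there is a reason to let the rich lead, which works against the effect studied here. Result \ref{r:general} gives conditions under which the bound $\mu>1/4$ holds nonetheless, together with an example in which the two goods are strict complements.

\appendix

\section{Proofs}\label{a:proofs}

\noindent\textbf{Hidden mutants.} Let $G$ be an equilibrium lottery. A \emph{share function} is a Borel function $\lambda$ with values in $[0,1]$ such that $\epsilon:=\int\lambda\,dG\in(0,1)$ and $\int(m-c_0)\lambda\,dG=0$. It defines two lotteries,
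\[
dH=\frac{\lambda}{\epsilon}\,dG,\qquad dL=\frac{1-\lambda}{1-\epsilon}\,dG .
\]
If mutants choose $H$ and residents choose $L$, the aggregate distribution is still $G$, and $\lambda(m)$ is the share of mutants at $m$. The resident's objective in the pure population is linear in the lottery and is maximised by $G=(1-\epsilon)L+\epsilon H$. It is therefore also maximised by $L$. So $L$ is an equilibrium response if mutants use the rule $\phi$. If the resident is positional, $L$ is an equilibrium response whatever rule they use.

\begin{proof}[\textbf{Proof of Lemma \ref{l:linear}}]
Let $\ell$ be the projection of $F$ onto the affine functions in $L^2(G)$, and let $\chi=F-\ell$. This is bounded on the support of $G$. For small $\epsilon,t>0$, setting $\lambda=\epsilon(1+t\chi)$ on the support gives a share function. If mutants use $\phi$, then
\[
V_{\tau'}-V_\tau=\frac{t}{1-\epsilon}\int\chi F\,dG=\frac{t}{1-\epsilon}\int\chi^2\,dG .
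\]
Stability forces $\chi=0$ almost everywhere.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{l:swap}}]
(i) We may assume $G(N)>0$. Let $C$ bound $|m-c_0|$ on the support, and let $E=\int(c_0-m)^+dG=\int(m-c_0)^+dG>0$. Suppose $\int_N(m-c_0)\,dG\ge0$; the other case is symmetric. Put $\lambda=1$ on $N$, $\lambda=t$ on $(0,c_0)\setminus N$, and $\lambda=0$ elsewhere, where
\[
t=\frac{\int_N(m-c_0)\,dG}{\int_{(0,c_0)\setminus N}(c_0-m)\,dG}\le\frac{C\delta}{E-C\delta}.
\]
For $\delta$ small enough, independently of $N$, this is a share function with $\epsilon\le\delta+t<\eb$. Let mutants play $\phi$ with the roles reversed on $R$.

A resident with a message outside $N$ faces the same behaviour as before. A resident with a message in $N$ would miscoordinate in the reversed pairs, so her $r$ and $z$ would be weakly lower. Utility is thus unchanged outside $N$ and weakly lower on $N$. As $L(N)=0$, the lottery $L$ remains optimal. Both lotteries are fair, so Lemma \ref{l:linear} shows that $V_\tau=\ell(c_0)$, and that $\epsilon(V_{\tau'}-\ell(c_0))$ equals the integral in \eqref{e:swap}. Stability gives the inequality.

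(ii) Suppose not. Then there are numbers $D_1<D_2$ such that
\[
R_0=\{(x,y): x\text{ leads }y,\ D(x)\le D_1,\ D(y)\ge D_2\}
\]
has positive $\nu\otimes\nu$-measure. For $\delta'\in(0,\delta)$, divide the non-atoms into finitely many sets of measure less than $\delta'/2$. For the union $N$ of some two of them, $R=R_0\cap(N\times N)$ has measure $\pi>0$. We have $|e_R|<\delta'$. The positive part of $e_R$ vanishes outside $\{D\ge D_2\}$, the negative part vanishes outside $\{D\le D_1\}$, and each integrates to $\pi$. Since $\Phi_r-\Phi_z$ is uniformly continuous for consumption in the support, the integral in \eqref{e:swap} is at least $\pi(D_2-D_1)/2$ once $\delta'$ is small. This contradicts (i).
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{l:ties}}]
For a pair $(x,y)$, write $p=\phi(y|x)$ and $q=\phi(x|y)$. In this pair, $x$ leads with probability $p(1-q)$ and follows with probability $(1-p)q$. The marginal effects of $p$ on the fitness of $x$ and $y$, per unit of matching probability, are therefore
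\[
\alpha=A(x)(1-q)-B(x)q,\qquad \beta=B(y)(1-q)-A(y)q .
\]
Take a strictly positive share function with $\epsilon<\eb$, and any rule $\hat\phi$. Let mutants play $\phi+t(\hat\phi-\phi)$ with $t\in[0,1]$. As the resident is positional, $L$ is an equilibrium response for all $t$. At $t=0$, Lemma \ref{l:linear} gives $V_{\tau'}=V_\tau$. Writing $\zeta=\hat\phi(y|x)-p$, the derivatives at $t=0$ are
\begin{align*}
\epsilon\,\frac{dV_{\tau'}}{dt}&=\iint\lambda(x)\,\zeta\,\bigl[\alpha+\lambda(y)\beta\bigr]\,dG(x)\,dG(y),\\
(1-\epsilon)\frac{dV_{\tau}}{dt}&=\iint\lambda(x)\,\zeta\,\bigl(1-\lambda(y)\bigr)\beta\,dG(x)\,dG(y).
\end{align*}
Differentiation under the integral is justified because all probabilities are polynomials in $t$ with bounded coefficients, and $\Phi_r$ and $\Phi_z$ are continuous. Stability thus requires
\[
\iint\lambda(x)\,\zeta\,\Bigl[\alpha+\frac{\lambda(y)-\epsilon}{1-\epsilon}\,\beta\Bigr]\,dG(x)\,dG(y)\le0 .
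\]
Choose $\hat\phi=1$ where the bracket is positive and $\hat\phi=0$ elsewhere. The integrand is then non-negative, so it vanishes almost everywhere. Hence, almost everywhere, $p=1$ where the bracket is positive and $p=0$ where it is negative.

(i) Take $\lambda\equiv\epsilon$, so that the bracket is $\alpha$. By \eqref{e:AB}, for almost all pairs,
\begin{equation}\label{e:br}
q=0\Rightarrow p=1,\qquad q=1\Rightarrow p=0,\qquad 0<p<1\Rightarrow q=\frac{A(x)}{A(x)+B(x)}>\frac12 .
\end{equation}
If $m$ is an atom, the pair $(m,m)$ has positive measure and $p=q$. Only the third case is possible.

(ii) Divide $(0,\infty)$ into three intervals with masses $g_1,g_2,g_3>0$ and conditional means $\bar m_1<\bar m_2<\bar m_3$. Let $\chi$ take on them the values
\[
\frac{\bar m_3-\bar m_2}{g_1},\qquad-\frac{\bar m_3-\bar m_1}{g_2},\qquad\frac{\bar m_2-\bar m_1}{g_3}.
\]
Then $\chi$ is nowhere zero and $\int\chi\,dG=\int m\chi\,dG=0$. For small $\epsilon,t'>0$, the function $\lambda=\epsilon(1+t'\chi)$ is a strictly positive share function that nowhere equals $\epsilon$.

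At almost every pair with $0<p<1$, \eqref{e:br} gives $\alpha=0$ and $q>1/2$, so that $\beta<0$. The bracket for this $\lambda$ is then non-zero, which forces $p\in\{0,1\}$. Such pairs therefore have measure $0$. By symmetry, $q\in\{0,1\}$ almost everywhere as well, and \eqref{e:br} gives $p=1-q$. Hence $\mu=0$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{p:discrete}}]
Let $Z$ be the set of non-atoms in the support, and suppose $\nu(Z)>0$.

\textbf{Step 1: Level sets.} Almost every $x\in Z$ is coordinated with $G$-almost every message, including every atom. For these $x$, we have $z(x)=1-r(x)$ and $D(x)=P'(r(x))$. By Lemma \ref{l:linear}, $P(r(x))=\ell(x)-u(x)$ for $\nu$-almost all $x$. The right-hand side is strictly convex and takes each value at most twice. Hence every level set of $r$ is $\nu$-null. As $P'$ is strictly decreasing, so is every level set of $D$.

For any message $m$, define $Q(m)=\nu\{y:D(y)<D(m)\}$. The image of $\nu$ under $Q$ is Lebesgue measure on $[0,\nu(Z)]$, and $Q(x)<Q(y)$ implies $D(x)<D(y)$. Call $(x,y)$ \emph{regular} if the statements `$x$ leads $y$' and `$D(x)>D(y)$' are both true or both false. By Lemma \ref{l:swap}(ii), $\nu\otimes\nu$-almost all pairs are regular.

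\textbf{Step 2: Small atoms.} Let $j$ be an atom of mass $g<\delta/3$. We claim that $(x,j)$ is regular for $\nu$-almost all $x$ with $|Q(x)-Q(j)|>g$.

Suppose first that the messages $x\in Z$ that lead $j$ and have $Q(x)<Q(j)-g$ form a set of positive measure. Let $X$ be a subset of measure $t\in(0,\delta/3)$, and let
\[
Y=\{y\in Z:\ Q(j)-g<Q(y)<Q(j)\}.
\]
Since $Q(j)>g$, we have $G(Y)=g$. By Step 1, $y$ leads $x$ for almost all $(y,x)\in Y\times X$. Let $R$ consist of these pairs together with $X\times\{j\}$. The set $N=X\cup Y\cup\{j\}$ has measure less than $\delta$.

After the reversal, a message in $X$ follows $j$ and leads $Y$. These have equal mass, so $e_R=0$ almost everywhere on $X$. Moreover, $e_R(j)=t$ and $e_R=-t$ almost everywhere on $Y$. As $t\to0$, the integral in \eqref{e:swap} equals
\[
t\Bigl[gD(j)-\int_YD\,dG\Bigr]+o(t).
\]
This is positive for small $t$, because $D<D(j)$ on $Y$, contradicting Lemma \ref{l:swap}(i).

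Suppose instead that $j$ leads a set of messages $x\in Z$ of positive measure with $Q(x)>Q(j)+g$. Choose $X$ in this set as before, and let $Y=\{y\in Z:Q(j)<Q(y)<Q(j)+g\}$. Now $j$ leads $X$ and $X$ leads $Y$. Reversing these roles yields $t[\int_YD\,dG-gD(j)]+o(t)$, which is again positive. This proves the claim.

\textbf{Step 3: Counting.} By Step 2, the set of $x$ for which $(x,j)$ is irregular has $\nu$-measure at most $2G(\{j\})$, for all but finitely many atoms $j$. These bounds are summable. By the Borel--Cantelli lemma, $\nu$-almost every $x$ forms an irregular pair with only finitely many atoms. For $\nu$-almost all $x$, the number
\[
r(x)-G\{y:D(y)<P'(r(x))\}
\]
is therefore a finite signed sum of masses of atoms. There are only countably many such sums. But the expression is strictly increasing in $r(x)$, since $P'$ is decreasing. So $r$ takes only countably many values outside a $\nu$-null set. This contradicts Step 1, and $G$ is discrete.

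Finally, if $\mu=0$, then almost all pairs are coordinated and $G$ is continuous, which has just been excluded.
\end{proof}

\noindent\textbf{Menu types are rule types.} Set $v=\Phi(m,r,z)$ on $M$ and $v=-C(1+m)$ elsewhere. Let $C_0$ bound $|\Phi|$ for $m\in M$. In any population, the concave envelope of the values of $v$ on $M$ has a supporting line $\ell$ at $c_0$. It satisfies $|\ell(c_0)|\le C_0$ and $\ell\ge-C_0$ on $M$. The absolute value of its slope is thus at most
\begin{equation}\label{e:slope}
2C_0\big/\min\{c_0-\min M,\ \max M-c_0\}.
\end{equation}
For a large enough constant $C$, we therefore always have $v<\ell$ outside $M$. The optimal lotteries are then exactly those supported on the points of $M$ at which $v=\ell$, as required. The lotteries on $M$ form a compact convex set, and fitness at each point of $M$ is continuous in the residents' lottery. By Kakutani's theorem, an equilibrium response exists for every mutant strategy and every $\epsilon\in[0,1)$.

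\begin{proof}[\textbf{Proof of Lemma \ref{l:menu}}]
Suppose the type is not stable. Then there are $\epsilon_k\to0$, mutant strategies $(H_k,\phi_k)$, and equilibrium responses $L_k$ with $V_{\tau'}>V_\tau$. Along a subsequence, $L_k\to G$. The fitness of a resident at each $m\in M$ converges to its value $F(m)$ in the pure population with lottery $G$, so $G$ is an equilibrium lottery. By (i), $L_k$ has full support on $M$ for large $k$. Resident fitness on $M$ is then given by a line $\ell_k$ whose coefficients converge to those of $\ell$, and $V_\tau=\ell_k(c_0)$.

We have $u\to-\infty$ at $0$ and $u(m)/m\to0$ at infinity. So (ii) implies that, for some $\kappa>0$,
\begin{equation}\label{e:margin}
\ell(m)-u(m)-\omega(I_0)\ge2\kappa(1+m)\quad\text{for all }m>0 .
\end{equation}
A mutant at $m\notin M$ has an index of at most $(1-\epsilon_k)I_0+\epsilon_ka$. For large $k$, her fitness is thus at most $\ell_k(m)-\kappa$, for all such $m$.

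Let $\eta_k$ be the probability that $H_k$ assigns to messages outside $M$. Compare a mutant at $m\in M$ with a resident at $m$. There are three kinds of opponents.
\begin{itemize}
\item \emph{Opponents at $m$.} Suppose the mutant plays $h$ with probability $p$, and let $\lambda$ be the share of mutants at $m$. The average opponent plays $q=p^*+\lambda(p-p^*)$. The mutant's index in these encounters exceeds the resident's by
\[
(p-p^*)\bigl(a-(a+b)q\bigr)=-(a+b)\lambda(p-p^*)^2\le0 .
\]
\item \emph{Opponents at another point of $M$.} By (i), the share of mutants there tends to $0$. For large $k$, the resident's action is a best response, so the mutant gains nothing.
\item \emph{Opponents outside $M$.} They have mass $\epsilon_k\eta_k$, so the mutant's overall index gains at most $a\epsilon_k\eta_k$.
\end{itemize}
Since $H_k$ is fair, it follows that
\[
V_{\tau'}\le\ell_k(c_0)+\eta_k\bigl(a\epsilon_k\max\omega'-\kappa\bigr)\le V_\tau
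\]
for large $k$, a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{p:many}}]
Let $\sigma=(a+b)/2$, so that $\sigma>I_0$. In any population, the average probabilities of leading and following are equal and at most $1/2$. The average index is thus at most $\sigma$, and Jensen's inequality gives the upper bound.

Let $n=2k+1\ge3$ and $\bar I=\sigma-(\sigma-I_0)/n>I_0$. Choose $m^-<c_0<m^+$ with $km^-+(k+1)m^+=nc_0$. Let $\ell_0$ be the secant of $u$ through $m^-$ and $m^+$, raised by $\omega(\bar I)$. It has positive slope, and the secant lies above $u$ outside $[m^-,m^+]$. If $m^-$ and $m^+$ are close to $c_0$, then $\ell_0>u+\omega(I_0)$ everywhere. As in \eqref{e:margin}, every line with coefficients close to those of $\ell_0$ satisfies condition (ii) of Lemma \ref{l:menu}.

Let $M_t$ consist of $n$ distinct points, $k$ of them within $t$ of $m^-$ and $k+1$ within $t$ of $m^+$. Number them, keeping the same numbers in each group for all $t$, and let $i$ lead $i+1,\dots,i+k$ modulo $n$. Given probabilities $g=(g_i)$, the index of class $i$ is $(\Gamma g)_i$. Here $\Gamma_{ii}=I_0$, and $\Gamma_{ij}$ is $a$ if $i$ leads $j$ and $b$ if $j$ leads $i$. Under the uniform distribution, every class has index $\bar I$.

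Take any sequence of equilibrium lotteries and supporting lines with $t\to0$. By \eqref{e:slope}, it is bounded. Let $(g,\ell)$ be a limit point, and put $\Delta_i=g_i-1/n$. Fairness implies that $\Delta$ sums to $0$ within each group. For each class $i$ in the group at $m^\pm$,
\[
u(m^\pm)+\omega\bigl((\Gamma g)_i\bigr)\le\ell(m^\pm),\quad\text{with equality if }g_i>0 .
\]
Within each group, $g$ is thus concentrated on the classes with the highest index. Since $\Gamma_{ij}+\Gamma_{ji}=2\sigma$ for $i\ne j$, this gives
\[
0\le\Delta\cdot\Gamma g=\Delta\cdot\Gamma\Delta=-(\sigma-I_0)\sum_i\Delta_i^2 .
\]
So $g$ is uniform and $\ell=\ell_0$. For small $t$, all equilibrium lotteries therefore satisfy both conditions of Lemma \ref{l:menu}, and the type is stable. As $t\to0$, the miscoordination rate tends to $(p^{*2}+(1-p^*)^2)/n<1/n$ and mean fitness tends to $\ell_0(c_0)$. It remains to take $n$ large, then $m^\pm$ close to $c_0$, and then $t$ small.
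\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{p:bound}}]
With three or more points in the support, Lemma \ref{l:ties}(ii) gives $\mu=0$, contradicting Proposition \ref{p:discrete}. So there are at most two outcomes, and their probabilities satisfy $\sum_ig_i^2\ge1/2$. If $p_i$ is the probability of $h$ in a tie at outcome $i$, then
\[
\mu\ge\sum_ig_i^2\bigl(p_i^2+(1-p_i)^2\bigr).
\]
By Lemma \ref{l:ties}(i), $p_i>1/2$, so $\mu>1/4$. In the index case, $A/B=a/b$, so $p_i=p^*$ and $\mu\ge\mu^*$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{p:two}}]
Consider the menu type with $M=\{c_0-t,c_0+t\}$ in which the richer class leads. The only lottery on $M$ gives each point probability $1/2$. The same behaviour thus results from $v=1$ on $M$ and $v=0$ elsewhere, which is positional. The indices of the two classes are $I_1=(b+I_0)/2$ and $I_2=(a+I_0)/2$, with $I_0<I_1<I_2$. Choose $t$ such that
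\[
u(c_0-t)+2t\,u'(c_0-t)-u(c_0+t)=\omega(I_2)-\omega(I_1).
\]
The left-hand side is continuous and vanishes at $t=0$. By concavity, it is at least $u(c_0)-u(2c_0)+t\,u'(c_0-t)$, which diverges as $t\to c_0$. So a solution $t\in(0,c_0)$ exists.

For this $t$, the line through the two points $(m,F(m))$ is the tangent to $u+\omega(I_1)$ at $c_0-t$. It has positive slope and lies strictly above $u+\omega(I_0)$. Lemma \ref{l:menu} gives stability. Ties have probability $1/2$ and are played with $p^*$, so $\mu=\mu^*$.
\end{proof}

\section{Additional Results}\label{a:add}

The first result confirms that the number of encounters is what drives the instability. For $K=1$, it is the separable case of Proposition 2 of \citet{staab}, which we verify under the definitions used here. The lottery is the one familiar from \citet{rayrobson}.

\begin{result}\label{r:rank}
For every $K$, the rank type has a continuous equilibrium lottery, at which $\mu=0$. It is stable if and only if $K=1$.
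\end{result}

\begin{proof}
For $x\in(0,c_0]$, let $T_x$ be the tangent to $u$ at $x$. Define a continuous distribution function by $G_x(m)=0$ for $m\le x$ and
\[
P(G_x(m))=\min\{P(0)+T_x(m)-u(m),\ P(1)\}\quad\text{for }m\ge x .
\]
The supports are uniformly bounded, since $T_x\ge T_{c_0}$ above $c_0$. So the mean is continuous in $x$. It exceeds $c_0$ at $x=c_0$. It tends to $0$ as $x\to0$, because $T_x(m)\ge u(m/2)+u'(x)m/2\to\infty$ for every $m>0$. Some $G_x$ is therefore fair. For this distribution, $v\le T_x+P(0)$ with equality on the support, so it is an equilibrium lottery. For $K\ge2$, instability follows from Proposition \ref{p:discrete}.

Let $K=1$, $a=w(\sh)-w(0)$ and $b=w(\sd)-w(0)$. An equilibrium response $L$ has no atom. Otherwise, replacing an atom at $m$ by the fair gamble between $m-t$ and $m+t^2$ would raise expected rank by an amount bounded away from $0$, at a cost that vanishes as $t\to0$. Residents thus never tie.

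Let $\pi$ be the probability that a mutant facing a resident departs from the rule. Then $V_\tau\ge\int v\,dL-\epsilon a\pi$. Among themselves, mutants obtain on average at most $w(0)+(a+b)/2$ from the social good, which is what $v$ imputes to these encounters. Hence $V_{\tau'}\le\int v\,dH-(1-\epsilon)b\pi$. Since $L$ is optimal, $V_\tau\ge V_{\tau'}$ whenever $\epsilon\le b/(a+b)$.
\end{proof}

The second result replaces separability by two conditions on $\Psi$.

\begin{result}\label{r:general}
Let $K\ge2$, and let $f$ satisfy Assumption \ref{as:f} and be three times continuously differentiable, but not necessarily separable. Suppose that $\Psi_{rr}<0$ and that
\begin{itemize}
\item[(i)] $\Psi_r(c,0)>\Psi_r(c',1)$ for all $c,c'>0$, and
\item[(ii)] $\Psi_{cc}\Psi_{rr}-\Psi_{cr}^2\ne\Psi_r\,(\Psi_{ccr}+2\xi\Psi_{crr}+\xi^2\Psi_{rrr})$ everywhere, where $\xi=-\Psi_{cr}/\Psi_{rr}$.
\end{itemize}
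Then every equilibrium lottery of a stable rule type has $\mu>0$. If the type is positional, the lottery has at most two outcomes and $\mu>1/4$.
\end{result}

\begin{proof}
Suppose $\mu=0$. Then $G$ is continuous, and almost everywhere $\Psi(m,r(m))=\ell(m)$ and $D(m)=\Psi_r(m,r(m))$.

Assume that some level set of $D$ has positive measure. It then contains distinct messages $m_i$ that satisfy both equations, with $(m_i,r(m_i))\to(m^*,r^*)$. The formula for $\Psi$ extends slightly beyond $r\in[0,1]$, and $\Psi_r>0$. Near $(m^*,r^*)$, the solutions of $\Psi(m,r)=\ell(m)$ thus form the graph of a three times continuously differentiable function $\hat r$. The function $J(m)=\Psi_r(m,\hat r(m))$ is constant along the $m_i$ for large $i$. By Rolle's theorem, $J'(m^*)=J''(m^*)=0$.

The first equality gives $\hat r'=\xi$ at $m^*$. Differentiating $\Psi(m,\hat r(m))=\ell(m)$ twice then gives $\Psi_r\Psi_{rr}\hat r''=-(\Psi_{cc}\Psi_{rr}-\Psi_{cr}^2)$ there. But
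\[
J''(m^*)=\Psi_{ccr}+2\xi\Psi_{crr}+\xi^2\Psi_{rrr}+\Psi_{rr}\hat r'' ,
\]
which is non-zero by (ii). So all level sets of $D$ are null.

Lemma \ref{l:swap}(ii) now gives $r(x)=G\{y:D(y)<D(x)\}$ almost everywhere. Hence $r$ is uniformly distributed on $[0,1]$ and, outside a null set, $r(x)>r(y)$ implies $D(x)>D(y)$. Letting $r(x)\to1$ and $r(y)\to0$ along convergent sequences of messages contradicts (i). So $\mu>0$. The claim for positional types follows from Lemma \ref{l:ties}, as in the proof of Proposition \ref{p:bound}.
\end{proof}

For an example with strict complements, take
\[
f(c,s)=\log c+\log(1+s)+\gamma\,\frac{cs}{1+c},\qquad\gamma>0 .
\]
Then $\Psi=\log c+P(r)+\gamma\frac{c}{1+c}(\sd+r(\sh-\sd))$, where $P$ corresponds to $w(s)=\log(1+s)$ and $P''$ is negative and bounded away from $0$ on $[0,1]$. Condition (i) holds if $\gamma(\sh-\sd)<P'(0)-P'(1)$. Uniformly in $(c,r)$, the left-hand side of (ii) is $(|P''(r)|+O(\gamma))/c^2$ and the right-hand side is $O(\gamma)/c^2$. Result \ref{r:general} therefore applies for all sufficiently small $\gamma$.

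\end{document}
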